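# The Price of the Maximum Principle for Fast Explicit Diffusion Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic explicit methods such as Fast Semi-Iterative (FSI) schemes reach a diffusion time of order $K^2$ with $K$ stencil evaluations. Unlike the plain explicit scheme, they may violate the maximum–minimum principle. We study how much speed must be given up to retain it. We consider all cycles with scalar coefficients for the standard stencil on a $d$-dimensional grid, with diffusivities that stay fixed during the cycle. For $d\ge2$ and arbitrary diffusivities in $[0,1]$, the longest time with worst case overshoot at most $\delta\le1$ is of the exact order $K+K^2/\log(2K/\delta)$. The exact principle thus permits only a constant speed-up. If the diffusivities range over $[1/\Lambda,1]$ for a fixed $\Lambda>1$, a nested extrapolation satisfies the exact principle and reaches a time of order $K^{\nu}$ with $\nu>1$. However, every such contrast $\Lambda$, no matter how small, keeps the exponent strictly below 2.

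## 1 Introduction

A diffusion filter should not create grey values outside the range of its input. This maximum–minimum principle is central to discrete scale-space theory [19], and in physical models it keeps densities nonnegative. The explicit scheme satisfies it, but $K$ steps only reach a time of order $K$. Fast Explicit Diffusion (FED) [7] and FSI [8] reach order $K^2$ by varying their parameters within a cycle. Their stability guarantee, however, refers to the Euclidean norm.

Tómasson, Ochs and Weickert [18] let an adaptive restart choose the cycle length of FSI for optimisation. This yields a descent property that fixed cycles do not guarantee, and they propose to carry their results over to parabolic equations. There, the guarantee that long cycles lack is the maximum–minimum principle. Can some choice of cycle lengths and extrapolation weights, adaptive or not, restore it and keep the acceleration?

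We answer this for cycles with scalar coefficients and frozen diffusivities, in the worst case over the diffusivities.

(i) For arbitrary diffusivities and $d\ge2$, we find the optimal trade-off between cycle length, time and overshoot up to constant factors. Without overshoot, the time is $O(K)$.

(ii) For any bounded contrast and any dimension, we construct cycles that satisfy the exact principle and whose time grows like a power of $K$ greater than one.

(iii) The quadratic growth that is possible for constant diffusivities is lost by a power of $K$ under any contrast $\Lambda>1$.

The upper bounds also hold for adaptively chosen coefficients.

**Paper Organisation.** Section 2 states the problem, and Section 3 reviews earlier work. Section 4 describes three types of cycles. Our theorems are stated in Section 5, where we also analyse these cycles. Section 6 proves the upper bounds, and Section 7 concludes.

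## 2 Fast Semi-Iterative Schemes for Diffusion

We give each edge of the grid $\mathbb Z^d$ a diffusivity $g_{xy}=g_{yx}\in[0,1]$ and consider

$$\partial_t u=Au,\qquad (Au)(x)=\sum_{y:\,|x-y|=1}g_{xy}\,\big(u(y)-u(x)\big),\tag{1}$$

where $|x-y|$ is the $\ell^1$ distance. The matrix $A$ is symmetric with spectrum in $[-4d,0]$. For $\tau=\frac1{2d}$, the explicit step $S=I+\tau A$ has nonnegative entries and unit row sums. An FSI cycle [8] computes

$$u^{k+1}=\alpha_k\,Su^k+(1-\alpha_k)\,u^{k-1},\qquad k=0,\dots,K-1,\tag{2}$$

with $u^{-1}=u^0$ and $\alpha_k=\frac{4k+2}{2k+3}$. It advances the time by $\tau K(K+1)/3$.

More generally, a *cycle of length $K$* is a map $u\mapsto p(A)u$, where $p$ is a real polynomial of degree at most $K$ with $p(0)=1$. Its *time* is $T=p'(0)$. This covers FED, FSI with any sequence of restarts, and every explicit Runge–Kutta method with $K$ stages. For nonlinear filters, it describes cycles during which the diffusivities are not updated.

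The *overshoot* of a cycle is

$$\sup_x\sum_y\max\{-p(A)(x,y),\,0\}.\tag{3}$$

Since the rows of $p(A)$ sum to one, this is the least $\delta\ge0$ such that all images with values in $[0,1]$ are mapped into $[-\delta,1+\delta]$. The maximum norm of $p(A)$ is then $1+2\delta$, and the maximum–minimum principle means $\delta=0$. We study

$$T^*(K,\Lambda,\delta)=\sup\big\{p'(0):\ p\text{ has length }K\text{ and overshoot}\le\delta\text{ whenever all }g_{xy}\in[1/\Lambda,1]\big\},$$

where $\Lambda=\infty$ stands for the range $[0,1]$.

The infinite grid is only a convenience. Guarantees pass to rectangular images with reflecting boundaries by mirroring. Counterexamples pass to such images because $p(A)(x,y)=0$ for $|x-y|>K$.

Let $\|r\|=\max_{[-4d,0]}|r|$. Testing a cycle with $g\equiv1$ and $u(x)=\cos\langle\xi,x\rangle$ shows that every admissible $p$ satisfies

$$\|p\|\le1+2\delta.\tag{4}$$

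For polynomials $r$ of degree at most $K$, the inequalities of Markov and Chebyshev give

$$\|r'\|\le\frac{K^2}{2d}\|r\|,\qquad |r(\sigma)|\le e^{K\sqrt\sigma}\,\|r\|\quad(\sigma\ge0).\tag{5}$$

Thus $\tau K\le T^*\le(1+2\delta)\,\tau K^2$. Our task is to locate $T^*$ in this range.

## 3 Related Work

Bolley and Crouzeix [2] and Spijker [16] characterise unrestricted positivity and contractivity by absolute monotonicity. If a cycle must be nonnegative for *every* stochastic matrix $S$, then it has nonnegative coefficients as a polynomial in $S$, and hence $T\le\tau K$. This is seen by testing with one-directional transport, and it does not apply to (1). For instance, $((2d+1)S^2-I)/(2d)$ is nonnegative for all diffusivities, since $S^2(x,x)\ge\frac1{2d+1}$. Its time is $(2+\frac1d)\tau$.

Closest to our question are the Legendre schemes of Meyer, Balsara and Aslam [10] and the Gegenbauer schemes of Skaras et al. [15]. Both were designed to combine times of order $K^2$ with monotonicity. Tan, Aslam and Bertozzi [17] prove their monotonicity for the heat equation with constant coefficients. We are not aware of a superlinear guarantee for general variable diffusivities, or of a subquadratic upper bound. Stabilised methods can also be combined with nonlinear limiters [14], which lie outside our model.

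The averaged cycle in Section 4 is the classical approximation of monomials due to Newman and Rivlin [11]; see also [3, 12]. What is new is that its order cannot be improved on a grid. Our nested cycles resemble recursive step size schedules in optimisation [1], although they preserve a different property.

Our proofs use Schoenberg's positive definite functions [13], Delmotte's Gaussian bounds [6], exponential weights in the manner of Davies [5], the Crouzeix–Palencia theorem [4], and Kingman's convexity theorem [9].

## 4 Cycles with Controlled Overshoot

**Gegenbauer Cycles.** For a constant stencil with at most $n$ nonzero weights, $n\ge3$, we use (2) with

$$\alpha_k=\frac{2k+n-2}{k+n-2}.\tag{6}$$

Then $u^k=G_k(S)u^0$, where $G_k$ is the Gegenbauer polynomial for the unit sphere in $\mathbb R^n$, normalised by $G_k(1)=1$. It satisfies $G_k'(1)=\frac{k(k+n-2)}{n-1}$. The cases $n=3$ and $n=5$ are the first-order schemes of [10] and [15].

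**Averaged Cycles.** With $\alpha_0=1$ and $\alpha_k=2$ for $k\ge1$, the recursion (2) produces $\mathcal T_k(S)u^0$, where $\mathcal T_k$ is the Chebyshev polynomial. Let $Y$ be a sum of $n$ independent uniform signs. The averaged cycle is the fixed weighted mean

$$p(A)=\mathbb E\big[\mathcal T_{|Y|}(S)\ \big|\ |Y|\le K\big].\tag{7}$$

**Nested Cycles.** Suppose that a nonnegative cycle $Q$ satisfies $Q\le B\,Q^m$ entrywise. Then we can extrapolate from $Qu$ through $Q^mu$ by a small amount without creating negative weights. This gains a constant factor in time and needs no further stencil evaluation. Algorithm 1 repeats this gain on every time scale.

> **Algorithm 1** $\ \mathrm{Nested}(j,u)$
>
> Parameters: odd $m\ge5$, $\ \varepsilon\in(0,1)$, $\ n_0=\lceil1/\varepsilon\rceil$, $\ P=I+\frac1{4d}A$
>
> 1. **if** $j=0$ **then return** $P^{n_0}u$
> 2. $v\leftarrow\mathrm{Nested}(j-1,u)$, $\ w\leftarrow v$
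> 3. **repeat** $m-1$ times: $w\leftarrow\mathrm{Nested}(j-1,w)$
> 4. **return** $w+\varepsilon\,(w-v)$

The matrix $Q_j$ of level $j$ satisfies

$$Q_0=P^{n_0},\qquad Q_{j+1}=f(Q_j),\qquad f(\lambda)=(1+\varepsilon)\lambda^m-\varepsilon\lambda.\tag{8}$$

Put $M=f'(1)=m+\varepsilon(m-1)$ and $t_j=n_0M^j$. Level $j$ has length $n_0m^j$ and time $t_j/(4d)$. The difficulty is to show that a single $\varepsilon$ works on all levels.

## 5 Theoretical Insights

**Theorem 1 (Arbitrary diffusivities).** *Let $d\ge2$. There are $c,C>0$, depending only on $d$, such that for all $K\ge1$ and $0\le\delta\le1$,*

$$c\Big(K+\frac{K^2}{\log(2K/\delta)}\Big)\le T^*(K,\infty,\delta)\le C\Big(K+\frac{K^2}{\log(2K/\delta)}\Big).\tag{9}$$

*For $\delta=0$ the fraction is read as zero.*

**Theorem 2 (Bounded contrast).** *Let $d\ge1$ and $1<\Lambda<\infty$. There are exponents $1<\nu_1\le\nu_2<2$ and constants $c,C>0$, depending only on $d$ and $\Lambda$, such that for all $K\ge1$,*

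$$c\,K^{\nu_1}\le T^*(K,\Lambda,0)\le C\,K^{\nu_2}.\tag{10}$$

*The exponent $\nu_1$ is attained by Algorithm 1 with suitable $m$ and $\varepsilon$. The exponent $\nu_2$ can be chosen to tend to 1 as $\Lambda\to\infty$.*

The last statement implies $T^*(K,\infty,0)=K^{1+o(1)}$ even for $d=1$. Constant diffusivities behave differently.

**Proposition 1.** *Let $S$ be a convolution on $\mathbb Z^d$ whose stencil is symmetric, nonnegative, sums to one, and has at most $n$ nonzero weights, where $n\ge3$. Then the cycles with weights (6) have no overshoot. In particular, $T^*(K,1,0)\ge K(K+2d-1)/(4d^2)$.*

An adaptive method may choose $p$ after inspecting both $A$ and $u$. This does not help in the worst case.

**Proposition 2.** *For all $K$, $\Lambda$ and $\delta$ there are a finite binary image $u$ and diffusivities in $[1/\Lambda,1]$ such that every cycle of length $K$ with $p(A)u\ge-\delta$ has time less than $T^*(K,\Lambda,\delta)+1$.*

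We prove the lower bounds now. The upper bounds and Proposition 2 follow in Section 6.

### 5.1 Proof of Proposition 1

Let $w_s$ be the stencil weights, and let $\hat w(\xi)=\sum_s w_s\cos\langle s,\xi\rangle$. Define a unit vector $v(\xi)\in\mathbb R^n$ as follows. Each pair $\pm s\ne0$ in the stencil contributes the two coordinates $\sqrt{2w_s}\,(\cos\langle s,\xi\rangle,\sin\langle s,\xi\rangle)$. A nonzero central weight contributes $\sqrt{w_0}$, and any remaining coordinates are zero. Then $\hat w(\xi-\xi')=\langle v(\xi),v(\xi')\rangle$.

The kernel $G_K(\langle\cdot,\cdot\rangle)$ is positive semidefinite on the unit sphere of $\mathbb R^n$ [13]. Hence $G_K(\hat w)$ is a positive definite trigonometric polynomial. Its Fourier coefficients, which are the entries of $G_K(S)$, are therefore nonnegative. Choosing $n=2d+1$ gives the bound on $T^*$. ∎

### 5.2 The Lower Bound in Theorem 1

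The explicit scheme gives $T^*\ge\tau K$. For $\delta>0$ put

$$n=\Big\lfloor\frac{K^2}{2\log\big(24(2K+1)^{d/2}/\delta\big)}\Big\rfloor .$$

It suffices to show $T^*\ge n/(4d)$ when $n\ge1$. We use the cycle (7). By Hoeffding's inequality,

$$\vartheta:=\mathbb P(|Y|>K)\le2e^{-K^2/(2n)}\le\frac{\delta}{12(2K+1)^{d/2}}.$$

Since $\mathbb E\,\mathcal T_{|Y|}(\lambda)=\lambda^n$, the spectral norm of $p(A)-S^n$ is at most $2\vartheta$. The matrix $S^n$ is nonnegative, and a row of $p(A)$ has at most $(2K+1)^d$ nonzero entries. By the Cauchy–Schwarz inequality, the overshoot is at most $2\vartheta(2K+1)^{d/2}\le\delta$.

Finally, $\mathcal T_k'(1)=k^2$ and $\mathbb EY^4\le3n^2$ give $T\ge\tau(n-\sqrt{3\vartheta}\,n)\ge n/(4d)$. ∎

### 5.3 The Lower Bound in Theorem 2

In this proof, matrix inequalities are entrywise, and $r=|x-y|$ refers to the entry $(x,y)$. Constants depend only on $d$ and $\Lambda$.

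**Step 1: The explicit scheme.** The matrix $P$ is symmetric and stochastic with spectrum in $[0,1]$. Its diagonal entries are at least $\frac12$, and its entries between neighbours are at least $\frac1{4d\Lambda}$. For such matrices, Delmotte's theorem [6] provides $c_1,C_1>0$ with

$$c_1n^{-d/2}e^{-C_1r^2/n}\le P^n\le C_1n^{-d/2}e^{-c_1r^2/n}\qquad(n\ge1,\ r\le n).\tag{11}$$

Fix an odd $m\ge\max\{5,\,2C_1/c_1\}$. Since $P^n$ vanishes for $r>n$, we obtain for all entries

$$P^n\le\frac{C_1}{c_1}m^{d/2}e^{-c_1r^2/(2n)}P^{mn}.$$

Hence there is a constant $B_0\ge1$ such that

$$P^n\le B_0\,e^{-r/\sqrt t}\,P^{mn}\qquad(t\ge1,\ n=\lceil t\rceil).\tag{12}$$

**Step 2: All levels stay close to the explicit scheme.** Let $n_j=\lceil t_j\rceil$ and $\varepsilon\le(2m)^{-d}$. We claim that

$$|Q_j-P^{n_j}|+|Q_j^m-P^{mn_j}|\le\omega(\varepsilon)\,t_j^{-d/2},\tag{13}$$

where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $j$ and in the diffusivities.

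The number $f(e^{-s})$ is the linear extrapolation of $k\mapsto e^{-ks}$ from the nodes $1$ and $m$ to the point $M$. The interpolation error formula gives

$$0\le e^{-Ms}-f(e^{-s})\le\tfrac12\varepsilon M^2s^2\qquad(s\ge0).$$

Also, $f$ is odd and $f(\lambda)\ge-\varepsilon\lambda$ on $[0,1]$. On $[-1,1]$ we therefore have $|f(\lambda)|\le\max\{|\lambda|^M,\varepsilon|\lambda|\}$. Direct differentiation shows $|f'|\le M$ there.

Write $Q_j=F_j(P)$. For $\lambda=e^{-s/t_j}$, induction on $j$ yields

$$|F_j(\lambda)|\le(1+s/d)^{-d},\qquad|F_j(\lambda)-e^{-s}|\le\varepsilon s^2.$$

Indeed, $F_0(\lambda)=e^{-s}$, and passing to $j+1$ replaces $s$ by $Ms$. The first bound persists by Bernoulli's inequality and $\varepsilon\le M^{-d}$. The second persists because $M+M^2/2\le M^2$.

Moreover, $0\le e^{-s}-\lambda^{n_j}\le s/t_j\le\varepsilon s$. Thus $\phi(\lambda)=F_j(\lambda)-\lambda^{n_j}$ satisfies

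$$|\phi|\le\min\{\varepsilon(1+s)^2,\ 2(1+s/d)^{-d}\},\qquad|F_j^m-\lambda^{mn_j}|\le m|\phi|.$$

Let $\mu_x$ be the spectral measure of $P$ at the pixel $x$. For $s_0\ge1$ we have

$$\mu_x\{s\le s_0\}\le C(s_0/t_j)^{d/2}.$$

This is trivial for $s_0>t_j$. Otherwise the left side is at most $e\,P^k(x,x)$ with $k=\lfloor t_j/s_0\rfloor$, and (11) applies. Splitting the range of $s$ dyadically gives

$$|\phi(P)(x,y)|\le\sup_x\int|\phi|\,d\mu_x\le C\,t_j^{-d/2}\sum_{l\ge0}2^{ld/2}\min\{\varepsilon4^l,\,2^{-ld}\}.$$

The sum tends to zero with $\varepsilon$. The $m$-th powers obey the same estimate with an extra factor $m$. This proves (13).

**Step 3: A relative bound that reproduces itself.** An absolute error bound cannot determine the sign of very small entries. We therefore prove by induction that, with $B=3B_0$,

$$0\le Q_j\le B\,e^{-r/\sqrt{t_j}}\,Q_j^m.\tag{14}$$

Put $R=\log(2(2B)^m)$. By (11) there is $c_2>0$ such that $P^{\lceil t\rceil}$ and $P^{m\lceil t\rceil}$ are at least $c_2t^{-d/2}$ whenever $t\ge R^2$ and $r\le R\sqrt t$. None of $B$, $R$, $c_2$ depends on $\varepsilon$. We now fix $\varepsilon$ so small that

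$$\varepsilon\le\min\{(2m)^{-d},\,(2B)^{-1},\,R^{-2}\}\qquad\text{and}\qquad\omega(\varepsilon)\le c_2/2.$$

For $j=0$, (14) follows from (12). Suppose that it holds for $j$. Then (8) gives

$$\tfrac12Q_j^m\le Q_{j+1}\le2Q_j^m,$$

so $Q_{j+1}\ge0$. Multiplying $m$ copies of (14) and using the triangle inequality, we get

$$Q_{j+1}\le2B^me^{-r/\sqrt{t_j}}\,Q_j^{m^2}\le2(2B)^m\,e^{-2r/\sqrt{t_{j+1}}}\,Q_{j+1}^m,$$

where we used $M\ge4$. This proves (14) on level $j+1$ for $r\ge R\sqrt{t_{j+1}}$.

For smaller $r$, (13) gives $Q_{j+1}\le\frac32P^{n_{j+1}}$ and $Q_{j+1}^m\ge\frac12P^{mn_{j+1}}$. Then (14) follows from (12).

Hence all levels are nonnegative. Taking the highest level of length at most $K$, or the explicit scheme if $K<n_0$, gives the lower bound with $\nu_1=\log M/\log m>1$. ∎

## 6 Worst Case Diffusivities

We use three families of diffusivities. A ramp produces the factor $\log K$ in Theorem 1, and combs produce the dependence on $\delta$. Periodic layers give the upper bound in Theorem 2. The first two need a decay estimate.

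**Lemma 1.** *Let $\eta>0$, and let $\psi:\mathbb Z^d\to\mathbb R$ satisfy $g_{xy}\sinh^2(\psi(x)-\psi(y))\le\eta^2$ on all edges. Then every polynomial $r$ of degree at most $K$ satisfies*

$$|r(A)(x,y)|\le3\,\|r\|\,e^{K\eta-|\psi(x)-\psi(y)|}.$$

*Proof.* By truncation we may assume that $\psi$ is bounded. For a complex unit vector $v\in\ell^2$, symmetry of $S$ gives

$$\langle v,e^\psi Se^{-\psi}v\rangle=\sum_{x,y}w_{xy}\cosh(a_{xy}+\mathrm i\varphi_{xy}),$$

where $w_{xy}=S(x,y)|v_x||v_y|$, $a_{xy}=\psi(x)-\psi(y)$ and $\varphi_{xy}=\arg v_y-\arg v_x$. From $2|v_x||v_y|\le|v_x|^2+|v_y|^2$ we get $\sum w_{xy}\le1$ and $\sum w_{xy}\sinh^2a_{xy}\le\eta^2$.

Applying the Cauchy–Schwarz inequality to the real and imaginary parts shows that the numerical range lies in the ellipse

$$\frac{(\operatorname{Re}\lambda)^2}{1+\eta^2}+\frac{(\operatorname{Im}\lambda)^2}{\eta^2}\le1.$$

By Bernstein's inequality, a polynomial of degree at most $K$ that is bounded by 1 on $[-1,1]$ is bounded there by $(\eta+\sqrt{1+\eta^2})^K\le e^{K\eta}$. The norm of a polynomial of a bounded Hilbert space operator is at most $1+\sqrt2$ times its supremum on the numerical range [4]. Thus $e^\psi r(A)e^{-\psi}$ has spectral norm at most $3\|r\|e^{K\eta}$. Its entries $(x,y)$ and $(y,x)$ give the claim. ∎

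### 6.1 A Ramp

**Lemma 2.** *Let $d\ge1$, $K\ge2$ and $\delta\ge0$. Then $T^*(K,\infty,\delta)\le C(1+2\delta)K^2/\log K$ with an absolute constant $C$.*

*Proof.* Let $p$ be admissible, and put $N=1+2\delta$. On a path of pixels $1,\dots,n$ set $g_{i,i+1}=i(i+1)/n^2$. All other diffusivities are zero.

For $V(i)=\sum_{l\le i}1/l$ we have $g_{i,i+1}(V(i+1)-V(i))=i/n^2$. On the path, this gives $AV=n^{-2}\mathbf 1-n^{-1}e_n$, where $e_n$ is the unit impulse at $n$. Writing $p(z)=1+z\,r(z)$, so that $r(0)=T$, we obtain

$$1+\frac{T}{n^2}-\frac{r(A)(1,n)}{n}=(p(A)V)(1)\le N(1+\log n).$$

By (4) and (5), $\|r\|\le\|p'\|\le NK^2$. Since $\sinh\frac3{i+1}\le\frac{11}{i+1}$, Lemma 1 applies with $\psi=3V$ and $\eta=11/n$. Hence

$$T\le Nn^2(1+\log n)+3e^3NK^2n^{-2}e^{11K/n}.$$

For $n=\lceil11K/\log K\rceil$, the two terms are $O(NK^2/\log K)$ and $O(NK\log^2K)$. ∎

In particular, cycles with a time of order $K^2$, including FED and FSI, have a worst case maximum norm that grows at least like $\log K$.

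### 6.2 Combs

We now test a cycle on positive solutions of $Ah=\sigma h$ with $\sigma>0$. These solutions are unbounded, but $p(A)h=p(\sigma)h$ holds because all sums are finite. They constrain the logarithmic derivative $q=p'/p$ outside the spectrum. A fast cycle needs $q$ to drop far below $q(0)=T$, since $p$ would otherwise violate (5). A comb limits this drop.

**Lemma 3.** *Let $d\ge2$, and let a cycle of length $K$ have overshoot at most $\delta\le1$ for all diffusivities in $[0,1]$. Suppose that $0<24\sigma\le\kappa\le\sigma^{5/6}$, $p(\sigma)\ge1$ and $0\le q(\sigma)\le K^2$. Then*

$$q'(\sigma)+\frac6\kappa\,q(\sigma)\ge-72\sqrt\delta\,K^6\sigma^{-2}e^{6K\sqrt\kappa}.\tag{15}$$

*Proof.* The assumptions imply $\sigma,\kappa<1$. The comb consists of the pixels $(i,j)$ with $i\in\mathbb Z$ and $j\ge0$ in a coordinate plane. The edges from $(i,0)$ to $(i+1,0)$ and to $(i,1)$ have diffusivity $\kappa$. The edges from $(i,j)$ to $(i,j+1)$ with $j\ge1$ have diffusivity 1. All other diffusivities are zero.

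*Eigenfunctions.* Define positive functions $\theta,b,\rho,\gamma$ of $\sigma$ by

$$2\cosh\theta=2+\sigma,\qquad b=e^\theta-1,\qquad\rho=\frac\kappa{\kappa+b},\qquad2\cosh\gamma=3-\rho+\frac\sigma\kappa.$$

Substitution into (1) shows that

$$h(i,0)=e^{i\gamma},\qquad h(i,j)=\rho\,e^{i\gamma-(j-1)\theta}\quad(j\ge1),$$

extended by zero, solves $Ah=\sigma h$. Since $h=1$ at the origin,

$$\sum_yp(A)(0,y)\,h(y)=p(\sigma)\qquad\text{for all }\sigma>0.\tag{16}$$

*Derivatives.* Primes denote derivatives in $\sigma$ for fixed $\kappa$. We have $\theta'=(\sigma(\sigma+4))^{-1/2}$, and hence

$$\theta'\le\frac1\sigma,\qquad\frac1{2\sigma}\le-\frac{\theta''}{\theta'}\le\frac1\sigma.$$

Furthermore, $b\ge\sqrt\sigma\ge\kappa$ and

$$\frac{b'}b=\frac1{\sigma(1+e^{-\theta})},\qquad0\le-b''=\frac2{(\sigma(\sigma+4))^{3/2}}\le\frac b{4\sigma^2}.$$

For $v=-(\log\rho)'=b'/(\kappa+b)$ this gives

$$\frac1{4\sigma}\le v\le\frac1\sigma,\qquad v^2\le(\log\rho)''\le\frac2{\sigma^2}.$$

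Using $\rho\le\kappa/\sqrt\sigma$ and $\kappa\le\sigma^{5/6}$, we obtain $0\le-\rho'\le1/\kappa$ and $0\le\rho''\le3/\kappa^2$.

As $\rho\le\frac12$, we have $\frac54\le\cosh\gamma\le2$. Thus $\gamma\le\frac32$, $\coth\gamma\le\frac53$ and $0<\gamma'\le\frac4{3\kappa}$. Therefore

$$a:=-\frac{\gamma''}{\gamma'}=\gamma'\coth\gamma+\frac{\rho''}{1/\kappa-\rho'}\qquad\text{satisfies}\qquad0\le a\le\frac6\kappa\le\frac1{4\sigma}.$$

*A nonnegative test image.* Let $E=\log h$ on the comb. By the choice of $a$, the expression $E''+aE'$ vanishes for $j=0$. For $j\ge1$ it equals

$$\big((\log\rho)''-av\big)+(j-1)\big(-\theta''-a\theta'\big)\ge0.$$

With the number $t=q(\sigma)$, it follows that

$$\Phi:=h''+(a-2t)h'+t^2h=h\,\big((E'-t)^2+E''+aE'\big)\ge0.$$

Combining (16) with its first two derivatives gives

$$\sum_yp(A)(0,y)\,\Phi(y)=p''+(a-2t)p'+t^2p=p\,(q'+aq).\tag{17}$$

*The negative entries.* Only the at most $4K^2$ comb pixels with $|i|+j\le K$ contribute to (17). There, $|E'|\le K/\sigma$ and $E''+aE'\le2K/\sigma^2$, so

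$$\Phi\le6K^4\sigma^{-2}e^{3|i|/2}.$$

A negative entry $p(A)(0,y)$ has modulus at most $\delta$. By (4) and Lemma 1 with $\psi=3i$, its modulus is also at most $9e^{11K\sqrt\kappa-3|i|}$. The geometric mean of these bounds is at most $3\sqrt\delta\,e^{6K\sqrt\kappa-3|i|/2}$.

Thus (17) is at least the right side of (15). The claim follows from $p\ge1$, $q\ge0$ and $a\le6/\kappa$. ∎

**Proof of the upper bound in Theorem 1.** By (4) and (5), $T\le K^2$. We may assume $T>1728$, and thus $K\ge2$. If $\delta>K^{-56}$, Lemma 2 gives the claim. Otherwise, put

$$\sqrt s=\min\Big\{1,\frac{\log(1/\delta)}{24K}\Big\},\qquad\sigma_1=24^{-6}s,\qquad w(\sigma)=\frac T4\exp\big(-42(\sigma/s)^{1/6}\big).$$

Here $s=1$ for $\delta=0$. Note that $K\sqrt s\ge1$, and that $T/24\le w\le T/4$ on $[0,\sigma_1]$. We claim that $p'>wp$ on this interval.

On $[0,K^{-4}]$, (4) and (5) give $|p''|\le K^4$. Hence $|p'-T|\le1$ and $1\le p<2$, so the claim holds there.

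Suppose that it first fails at some $\sigma\in(K^{-4},\sigma_1]$. Then $p(\sigma)\ge1$, $q(\sigma)=w(\sigma)$ and $q'(\sigma)\le w'(\sigma)$. The number $\kappa=\sigma^{5/6}s^{1/6}$ meets the assumptions of Lemma 3. It also satisfies $\kappa\le s$ and $w'(\sigma)=-7w(\sigma)/\kappa$. Consequently,

$$q'+\frac6\kappa q\le-\frac w\kappa\le-\frac T{24}<-72.$$

This contradicts (15), because $\sqrt\delta\,K^{14}e^{6K\sqrt s}\le1$.

Integrating $q\ge T/24$ and using (5), we find

$$\frac{T\sigma_1}{24}\le\log p(\sigma_1)\le\log3+K\sqrt s.$$

Thus $T\le CK/\sqrt s$. For $\delta\le K^{-56}$, this is the upper bound in (9). ∎

### 6.3 Periodic Layers

We prove the upper bound in Theorem 2. Let $p$ have no overshoot for all diffusivities in $[1/\Lambda,1]$. We only use images that depend on the first coordinate $i$, and we give diffusivity 1 to the edges in all other directions.

**Step 1: Constant diffusivity.** Take $g\equiv1$ and $h_i=\cosh(i\theta)$ with $2\cosh\theta=2+\sigma$. This shows that $p(\sigma)$ is a convex combination of the polynomials $\mathcal T_i(1+\sigma/2)$, $0\le i\le K$. Their coefficients in $\sigma$ are nonnegative. Hence

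$$p(\sigma)\ge1+T\sigma,\qquad0\le q(\sigma)\le K/\sigma\qquad(\sigma>0).\tag{18}$$

**Step 2: A continuous profile.** Put $\ell=\frac12\log\Lambda$. Let $G(x)=x^2$ on $[e^{-\ell},1]$, and extend it by reflection to a Lipschitz function of period $\Pi=2(1-e^{-\ell})$. Its values lie in $[1/\Lambda,1]$. For $\zeta>0$ consider the system

$$h_x=J/G,\qquad J_x=\zeta h,\tag{19}$$

and write $2\cosh\gamma(\zeta)$, with $\gamma>0$, for the trace of its transfer matrix over one period.

On $[e^{-\ell},1]$, the solutions $h$ are spanned by $x^{-1/2\pm k}$ with $k=\sqrt{\zeta+1/4}$. The transfer matrix of this half period has determinant 1, and the product of its off-diagonal entries is $\zeta\sinh^2(k\ell)/k^2$. Reflection interchanges its diagonal entries. Multiplying the two halves gives

$$\sinh\frac{\gamma(\zeta)}2=\frac{\sqrt\zeta\,\sinh(k\ell)}k.\tag{20}$$

In particular $\gamma'>0$. We claim that for some $\beta\in(\frac12,1)$,

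$$-\frac{\zeta\gamma''(\zeta)}{\gamma'(\zeta)}<1-\beta\qquad\text{at some }\zeta>0.\tag{21}$$

Condition (21) says precisely that $\gamma$ is not concave as a function of $\zeta^\beta$.

By (20), the function $D(s)=\gamma(s^2)-2\ell s$ satisfies $D(0)=0$, $D'(0)=4\sinh(\ell/2)-2\ell>0$, and $D(s)\to0$ as $s\to\infty$. So it is not concave. Hence (21) holds for $\beta=\frac12$ and, being strict, also for some $\beta>\frac12$.

Moreover, $\gamma/(2\ell)\to\sqrt{\zeta+1/4}$ pointwise as $\ell\to\infty$. This limit is not concave in $\zeta^\beta$ for any $\beta\in(0,1)$. Therefore any prescribed $\beta\in(\frac12,1)$ satisfies (21) once $\Lambda$ is large enough.

**Step 3: Sampling on all scales.** Let $\Delta=\Pi/n$ and $g_{i,i+1}=G(i\Delta)$. The equation $Ah=\Delta^2\zeta h$ is equivalent to

$$J_{i+1}=J_i+\Delta\zeta h_i,\qquad h_{i+1}=h_i+\Delta J_{i+1}/g_{i,i+1}.$$

The transfer matrix over $n$ steps has positive entries and determinant 1. Its trace $2\cosh\gamma_n(\zeta)$ is a nonconstant polynomial with nonnegative coefficients and constant term 2, so $\gamma_n'>0$. Its Perron eigenvector yields a positive solution with $h_{i+n}=e^{\gamma_n}h_i$.

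The recursion is a consistent one-step method for (19). Hence the traces converge locally uniformly for $\zeta\in\mathbb C$, and so do their derivatives. It follows that $\gamma_n$ satisfies the inequality in (21) on a fixed open interval $Z\subset(0,\infty)$ for all large $n$.

Let $k(i,i')\ge0$ be the kernel of $p(A)$, summed over the other coordinates. Consider the $n\times n$ matrix with entries

$$\sum_{l\in\mathbb Z}k(i,i'+ln)\,e^{l\gamma_n},\qquad0\le i,i'<n.$$

It has the positive eigenvector $(h_i)$, so its spectral radius is $p(\Delta^2\zeta)$. Kingman's theorem [9] states that the spectral radius is log-convex in a parameter if each entry is log-convex or identically zero.

Thus $\log p(\Delta^2\zeta)$ is convex as a function of $\gamma_n$. In other words, $q(\Delta^2\zeta)/\gamma_n'(\zeta)$ is nondecreasing. With (21) and $q\ge0$ we obtain

$$\sigma q'(\sigma)\ge-(1-\beta)\,q(\sigma)\qquad\text{for }\sigma\in(\Pi/n)^2Z.$$

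As $n$ runs through all large integers, these intervals cover some $(0,\sigma_1]$, where $\sigma_1$ depends only on $\Lambda$ and $\beta$.

**Step 4: Integration.** The function $\sigma^{1-\beta}q(\sigma)$ is nondecreasing on $(0,\sigma_1]$. By (18) it is at most $K\sigma_1^{-\beta}$. Hence

$$\log(1+T\sigma)\le\log p(\sigma)\le2K(\sigma/\sigma_1)^\beta.$$

Choosing $\sigma=\sigma_1K^{-1/\beta}$ gives $T\le e^2K^{1/\beta}/\sigma_1$. This is the upper bound with $\nu_2=1/\beta<2$. By Step 2, we can let $\nu_2\to1$ as $\Lambda\to\infty$. ∎

### 6.4 Proof of Proposition 2

A cycle is admissible if and only if $(p(A)u)(0)\ge-\delta$ for all binary images $u$ and all allowed diffusivities on the box $\{-K,\dots,K\}^d$. Each such test defines a closed set of polynomials. By (4), the finitely many tests with $g\equiv1$ already confine $p$ to a compact set.

No polynomial with $p'(0)\ge T^*+1$ passes all tests. By compactness, finitely many tests suffice to exclude all such polynomials. Placing their boxes side by side gives the required image and diffusivities. ∎

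## 7 Conclusions and Future Work

We have shown that the price of the maximum–minimum principle depends on the contrast of the diffusivities. Cycles of length $K$ can satisfy it and reach a time of order $K^2$ for constant diffusivities. For bounded contrast, the optimal time lies between two powers of $K$ with exponents strictly between 1 and 2. For arbitrary diffusivities and $d\ge2$, it is of order $K$. In this last case, tolerating an overshoot $\delta$ adds a term of the exact order $K^2/\log(2K/\delta)$. No adaptive choice of scalar coefficients improves these worst case bounds.

Our results concern orders of growth. We have not optimised the constants, and the exponent that our proof gives for Algorithm 1 is only slightly larger than one. The exact exponent for a given contrast remains open, including whether it tends to 2 as $\Lambda\to1$. Our upper bounds also treat the image and the diffusivities as independent. It would be interesting to know what changes when the diffusivities are computed from the image and updated within the cycle.

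## References

1. Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. Mathematical Programming (2025)
2. Bolley, C., Crouzeix, M.: Conservation de la positivité lors de la discrétisation des problèmes d'évolution paraboliques. RAIRO Analyse Numérique **12**(3), 237–245 (1978)
3. Carne, T.K.: A transmutation formula for Markov chains. Bulletin des Sciences Mathématiques **109**, 399–405 (1985)
4. Crouzeix, M., Palencia, C.: The numerical range is a $(1+\sqrt2)$-spectral set. SIAM Journal on Matrix Analysis and Applications **38**(2), 649–655 (2017)
5. Davies, E.B.: Large deviations for heat kernels on graphs. Journal of the London Mathematical Society **47**, 65–72 (1993)
6. Delmotte, T.: Parabolic Harnack inequality and estimates of Markov chains on graphs. Revista Matemática Iberoamericana **15**(1), 181–232 (1999)
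7. Grewenig, S., Weickert, J., Bruhn, A.: From box filtering to fast explicit diffusion. In: Pattern Recognition, LNCS, vol. 6376, pp. 533–542. Springer, Berlin (2010)
8. Hafner, D., Ochs, P., Weickert, J., Reißel, M., Grewenig, S.: FSI schemes: Fast semi-iterative solvers for PDEs and optimisation methods. In: Pattern Recognition, LNCS, vol. 9796, pp. 91–102. Springer, Cham (2016)
9. Kingman, J.F.C.: A convexity property of positive matrices. Quarterly Journal of Mathematics **12**, 283–284 (1961)
10. Meyer, C.D., Balsara, D.S., Aslam, T.D.: A stabilized Runge–Kutta–Legendre method for explicit super-time-stepping of parabolic and mixed equations. Journal of Computational Physics **257**, 594–626 (2014)
11. Newman, D.J., Rivlin, T.J.: Approximation of monomials by lower degree polynomials. Aequationes Mathematicae **14**, 451–455 (1976)
12. Sachdeva, S., Vishnoi, N.K.: Faster algorithms via approximation theory. Foundations and Trends in Theoretical Computer Science **9**(2), 125–210 (2014)
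13. Schoenberg, I.J.: Positive definite functions on spheres. Duke Mathematical Journal **9**, 96–108 (1942)
14. Shankar, S., Chan, J.: Higher-order stabilized Runge–Kutta methods suitable for solution limiting. arXiv:2611.38369 (2026)
15. Skaras, T., Saxton, T., Meyer, C., Aslam, T.D.: Super-time-stepping schemes for parabolic equations with boundary conditions. Journal of Computational Physics **425**, 109879 (2021)
16. Spijker, M.N.: Contractivity in the numerical solution of initial value problems. Numerische Mathematik **42**, 271–290 (1983)
17. Tan, Z., Aslam, T.D., Bertozzi, A.L.: Explicit monotone stable super-time-stepping methods for finite time singularities. SIAM Journal on Applied Mathematics **86**(2), 457–481 (2026)
18. Tómasson, J.A., Ochs, P., Weickert, J.: AFSI: Adaptive restart for fast semi-iterative schemes for convex optimisation. In: Pattern Recognition, LNCS, vol. 11269, pp. 669–681. Springer, Cham (2019)
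19. Weickert, J.: Anisotropic Diffusion in Image Processing. Teubner, Stuttgart (1998)
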